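# Stable Induction of Causal Networks with Hidden Variables and Bounded Markov Blankets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network induced from independence tests inherits their errors, and making it legal can multiply them. We bound this effect when some causes are hidden. The target is a maximal ancestral graph (MAG) on $n$ variables, without selection bias. We measure damage by the number of variables that must be deleted from the output and the target to make them Markov equivalent.

Suppose that Markov blankets have size at most a known $b$. We follow the local tests of the Grow-Shrink algorithm by a repair procedure that runs in time $2^{\mathrm{poly}(b)}n^{O(1)}$ and always returns a MAG. If $k$ tests are wrong, even adversarially, the damage is $O(b^4k^2)$, independently of $n$.

We also prove two limits for procedures that see only the reported blankets, adjacencies and separating sets. With $b=5$, polynomial time cannot guarantee damage $k\cdot2^{(\log n)^{1-\varepsilon}}$, unless NP has quasi-polynomial algorithms. With degree three but unbounded blankets, it cannot guarantee any computable function of $k$, unless FPT = W[1].

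**Keywords:** causal discovery, hidden variables, ancestral graphs, Markov blanket, stability, directed multicut.

## 1 Introduction

A study of thousands of genes may rest on millions of independence tests, and some will give the wrong answer. Some common causes will also go unmeasured. The investigator still needs a legal causal model, and needs to know that a few mistakes have not spoiled most of it.

Conflicting answers are usually handled in one of two ways. The first searches for the graph that best agrees with them [HEJ14], at exponential worst-case cost. The second settles conflicts by preferring the answers that seem more reliable [BM09, CH12], with no bound on how far an error travels.

Margaritis and Thrun [MT99] suggest a third way. Their Grow-Shrink (GS) algorithm makes each decision inside a Markov blanket and then repairs the assembled graph. They name *stability*, the effect of wrong tests on the output, as an issue, and they connect repair to the feedback arc set problem. They prove no stability bound, and they assume that every variable is observed.

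This paper proves such a bound when variables may be hidden, and shows that hidden variables change what is possible. For $k$ errors the results are as follows.

| True network | Damage in polynomial time |
|---|---|
| No hidden variables, bounded blankets | $O(k\log k\log\log k)$ (Section 4) |
| Hidden variables, bounded blankets | $O(k^2)$ (Theorem 1), but not $k\cdot2^{(\log n)^{1-\varepsilon}}$ (Theorem 2) |
| Hidden variables, degree three, unbounded blankets | No computable function of $k$ (Theorem 3) |

The negative results use the complexity assumptions in the abstract. They concern repair from the reported local information, without further tests. Selection bias is excluded throughout.

## 2 Preliminaries

Variables are capitals, sets are bold, and $\mathbf V$ is the set of $n$ observed variables.

A *mixed graph* has at most one edge per pair, either directed ($\to$) or bidirected ($\leftrightarrow$). We write $X*\!\!\to Y$ for an edge with an arrowhead at $Y$. The sets Pa, Sp and An are the parents, the spouses (neighbors along bidirected edges) and the ancestors. Every variable is its own ancestor. A *district* is a connected component of the bidirected edges. The graphs $M[\mathbf W]$ and $M-\mathbf Z$ are induced subgraphs.

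An interior vertex of a path is a *collider* if both of its path edges have arrowheads at it. A path *connects* its ends $X,Y$ given $\mathbf S$ if its colliders are in $\mathrm{An}(\mathbf S)$ and its other interior vertices are outside $\mathbf S$. Such a path lies inside $\mathrm{An}(\mathbf S\cup\{X,Y\})$. If there is none, $\mathbf S$ *separates* $X$ and $Y$. Deleting edges preserves separations.

On a *collider path* every interior vertex is a collider. It is *inducing* if every interior vertex is also an ancestor of an end. The *Markov blanket* $\mathbf B^*(X)$ consists of the other variables joined to $X$ by collider paths. These are the variables that cannot be separated from $X$ by conditioning on all the rest.

A mixed graph is *ancestral* if it has no edge $X*\!\!\to Y$ with $Y\in\mathrm{An}(X)$. It is a *MAG* if, in addition, every nonadjacent pair can be separated. The d-separations among the observed variables of any Bayesian network are the separations of a MAG [RS02]. Two MAGs are *equivalent* if they have the same separations.

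A path $(X,Q_1,\dots,Q_p,U,Y)$ is *discriminating* if $X,Y$ are nonadjacent and each $Q_i$ is both a collider on it and a parent of $Y$. We allow $p=0$, which gives an *unshielded triple*.

We use the following published results.

- **(F1)** [RS02] Nonadjacent $X,Y$ in an ancestral graph can be separated exactly when no inducing path joins them. In that case $\mathrm{An}(\{X,Y\})-\{X,Y\}$ separates them. If $\mathbf S$ separates them, it still does after adding any further variable of $\mathrm{An}(\mathbf S\cup\{X,Y\})-\{X,Y\}$.
- **(F2)** [SR96, ARS09] If $\mathbf S$ separates the ends of a discriminating path in a MAG, then $U$ is a collider on it exactly when $U\notin\mathbf S$. Two MAGs are equivalent exactly when they have the same adjacencies and agree on whether $U$ is a collider on every path that is discriminating in both.
- **(F3)** [Tia05, ZS05] Each of these changes turns a MAG into an equivalent MAG.
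  - (a) Replace $U\leftrightarrow Y$ by $U\to Y$, provided that $\mathrm{Pa}(U)\subseteq\mathrm{Pa}(Y)$, that $\mathrm{Sp}(U)-\{Y\}\subseteq\mathrm{Pa}(Y)\cup\mathrm{Sp}(Y)$, and that $U$ is a collider on no discriminating path ending in $U,Y$.
  - (b) Reverse $U\to Y$, provided that it is *covered*, meaning $\mathrm{Pa}(Y)=\mathrm{Pa}(U)\cup\{U\}$, and that $\mathrm{Sp}(U)=\mathrm{Sp}(Y)$.
- **(F4)** [Chi95] Let two directed acyclic graphs (DAGs) have the same adjacencies and unshielded colliders. One can be turned into the other by reversing covered edges, using only edges on which they differ.
- **(F5)** [GLL+19] The least number of vertices whose deletion leaves treewidth at most $b\ge2$ can be approximated within a factor $O(\log b)$ in time $2^{\mathrm{poly}(b)}n^{O(1)}$.

By (F1), induced subgraphs of MAGs are MAGs. By (F2), equivalence passes to induced subgraphs. Our measure of damage is

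$$\operatorname{dist}(M,N)=\min\{|\mathbf Z| : M-\mathbf Z\text{ and }N-\mathbf Z\text{ are equivalent}\}.$$

We need one further observation.

**(F6)** *In an ancestral graph, an inducing path between nonadjacent $X,Y$ has only bidirected edges. Its first interior vertex $C$ is an ancestor of $Y$, and its last interior vertex $C'$ is an ancestor of $X$.*

The second sentence holds because $X*\!\!\to C$ and $Y*\!\!\to C'$. An edge $X\to C$ would then make $C'$ an ancestor of $Y$, which is impossible. The other end is symmetric.

## 3 The Local Phase

Let $M$ be the true MAG, with blankets of size at most $b\ge2$. A test is *wrong* if its answer disagrees with separation in $M$. This covers both sampling errors and failures of faithfulness.

The local phase consists of the first two steps of GS, with caps added and separating sets recorded.

**1. [Find Blankets]** For each $X$, start with $\mathbf S=\emptyset$. Make $b$ passes over the other variables, adding each one that is dependent on $X$ given the current $\mathbf S$. Make one pass over $\mathbf S$, removing each $Y$ that is independent of $X$ given $\mathbf S-\{Y\}$. Set $\mathbf B(X)=\mathbf S$ if $|\mathbf S|\le b$, and $\mathbf B(X)=\emptyset$ otherwise.

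**2. [Find Separating Sets]** For each pair, record $\mathbf S(X,Y)=\mathbf B(X)$ if $Y\notin\mathbf B(X)$, or symmetrically. Otherwise test every subset of the smaller of $\mathbf B(X)-\{Y\}$ and $\mathbf B(Y)-\{X\}$. Record one that gives independence, or join $X$ and $Y$ if there is none.

The result is a *report*: an undirected graph $G$, a set $\mathbf B(X)$ containing the neighbors of each $X$, and a set $\mathbf S(X,Y)$ for each nonadjacent pair. A report is *$k$-accurate* if there is a set $\mathbf K$ of at most $k$ variables such that, for all $X,Y\notin\mathbf K$:

- $\mathbf B(X)=\mathbf B^*(X)$;
- $X,Y$ are adjacent in $G$ exactly when they are adjacent in $M$;
- if they are nonadjacent, $\mathbf S(X,Y)$ separates them in $M$.

### Proof of correctness

We show that $k$ wrong tests produce a $k$-accurate report. Charge a wrong test in step 1 to $X$, and one in step 2 to either member of the pair. Let $\mathbf K$ be the charged variables, and let $X,Y\notin\mathbf K$.

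By induction, after pass $i$ the set $\mathbf S$ contains every variable joined to $X$ by a collider path of at most $i$ edges. After $b$ passes it therefore contains $\mathbf B^*(X)$. No member of $\mathbf B^*(X)$ is removed, since its collider path connects it to $X$. Every other member is removed, since on any path from $X$ to it the first non-collider lies in $\mathbf B^*(X)$. The same argument shows that $\mathbf B^*(X)$ separates $X$ from every variable outside it.

Adjacent variables are never separated. If $X,Y$ are nonadjacent, let $\mathbf D$ be the variables joined to $X$ by collider paths inside $\mathrm{An}(\{X,Y\})$. By (F1), $\mathbf D\subseteq\mathbf B^*(X)-\{Y\}$. A path connecting $X,Y$ given $\mathbf D$ would lie in $\mathrm{An}(\{X,Y\})$ and would have a non-collider. The first one would be in $\mathbf D$, a contradiction. So step 2 finds a separating set, whichever blanket it uses. ∎

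### Timing Analysis

The phase makes $O(bn^2+nb2^b)$ tests, whatever the answers are.

## 4 The Repair Algorithm

**Theorem 1.** *Let $M$ be a MAG with blankets of size at most $b$. Given $b$ and a $k$-accurate report with all $|\mathbf B(X)|\le b$, the algorithm below returns a MAG $N$ on $\mathbf V$ with*

$$\operatorname{dist}(M,N)=O(b^4k^2).$$

*It is deterministic, does not need to know $k$, and runs in time $2^{\mathrm{poly}(b)}n^{O(1)}$.*

Say that a MAG on $\mathbf W\subseteq\mathbf V$ *fits* if its adjacencies are those of $G[\mathbf W]$ and each nonadjacent pair is separated by $\mathbf S(X,Y)\cap\mathbf W$.

**1. [Certify Arrowheads]** For each edge $XY$, list the MAGs on $\mathbf B(X)\cup\mathbf B(Y)$ that fit. Give the edge each arrowhead that it carries in all of them, or none if the list is empty. An edge with two arrowheads is bidirected, an edge with one is directed, and an edge with none is *free*.

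**2. [Reduce Treewidth]** Use (F5) to delete variables so that the free edges form a graph of treewidth at most $b$.

**3. [Orient Free Edges]** A *defect* is a directed triangle, or an unshielded triple $(X,U,Y)$ for which "$U$ is a collider" and "$U\notin\mathbf S(X,Y)$" disagree. Direct the free edges so as to minimize the number of defects. Delete one variable from each defect.

**4. [Bound Districts]** While some $b+2$ variables are connected by bidirected edges, delete them.

**5. [Weigh Variables]** For nonnegative weights $z$ on the variables, let $d(X,Y)$ be the least weight of a directed path from $X$ to $Y$, ends included. It is infinite if there is no such path. Minimize the total weight subject to

$$d(Y,X)\ge1\quad\text{for every edge }X*\!\!\to Y,\tag{1}$$

$$\sum_{C\text{ interior to }\pi}\min\{d(C,X),d(C,Y)\}\ge1\tag{2}$$

for every bidirected path $\pi$ with nonadjacent ends $X,Y$.

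**6. [Cut Paths]** Use Lemma 5 (Appendix A) to delete variables until no ordered pair with $d(X,Y)\ge1/b$ has a directed path from $X$ to $Y$. Return the remaining graph, with all deleted variables added back as isolated nodes.

The main difficulty is the placement of bidirected edges. An unnecessary one forbids directed paths that the true network may contain, and could force many deletions far from any error. We show that the necessary ones can be recognized inside two blankets.

### Proof of correctness

Let $\mathbf Z$ consist of $\mathbf K$ and the true blankets of its members, so that $|\mathbf Z|\le(b+1)k$. Call the variables outside $\mathbf Z$ *clean*. Let $L$ be a MAG equivalent to $M$ with the fewest bidirected edges. It has the same blankets as $M$.

Suppose that $\mathbf S$ separates $X,Y$ in a MAG. Call $\mathbf T=\mathbf S\cup\{X,Y\}$ the *support* of this separation. Say that $U\notin\mathbf T$ *opens* it if $\mathbf S\cup\{U\}$ does not separate $X,Y$. This depends only on the equivalence class.

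**Lemma 1.** *In every member of the class, an opener is not an ancestor of the support, and every child of an opener is an opener.*

**Proof.** The first claim is (F1). Let $C$ be a child of an opener $U$. Then $C\notin\mathrm{An}(\mathbf T\cup\{U\})$, so a path connecting $X,Y$ given $\mathbf S\cup\{U\}$ avoids $C$. Its colliders are ancestors of $\mathbf S\cup\{C\}$, so it also connects given that set. ∎

**Lemma 2.** *Let $U\leftrightarrow Y$ be an edge of $L$. Let $\mathbf W$ contain its district and the parents of that district. Then $U$ opens a separation of $L[\mathbf W]$ whose support contains $Y$.*

**Proof.** Number the variables in a topological order of $L$. Consider the ordered pairs $(U',Y')$ in the district such that $U'\leftrightarrow Y'$, $U'\in\mathrm{An}(U)$ and $Y\in\mathrm{An}(Y')$, with ancestors taken in $L[\mathbf W]$. The pair $(U,Y)$ qualifies. Choose one that maximizes the number of $Y'$ minus the number of $U'$.

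We claim that $U'$ is a collider on a discriminating path of $L$ ending in $U',Y'$. Suppose not. Then every $X\ne Y'$ with $X*\!\!\to U'$ is adjacent to $Y'$.

- Let $X\to U'$. The edge $Y'\to X$ would make $L$ non-ancestral. The edge $X\leftrightarrow Y'$ would give the better pair $(X,Y')$. Hence $X\to Y'$.
- Let $X\leftrightarrow U'$. The edge $Y'\to X$ would give the better pair $(U',X)$. Hence $X*\!\!\to Y'$.

So (F3a) removes a bidirected edge from $L$, contrary to its choice.

Let the path be $(X,Q_1,\dots,Q_p,U',Y')$. Its interior lies in the district, and $X$ is a member or a parent of the district. The path therefore lies in $\mathbf W$.

Put $\mathbf T=\mathrm{An}(\{X,Y'\})$ in $L[\mathbf W]$. By (F1), $\mathbf T$ is the support of a separation of $X,Y'$. It contains $Y$ and every $Q_i$. It does not contain $U'$, since the path would then be inducing. Hence it does not contain the descendant $U$ of $U'$. Adding $U$ to the separating set makes the path connecting. ∎

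**Lemma 3.** *Let $XY$ be an edge with clean ends. If it is not free, step 1 orients it as in $L$. If it is free, then in $L$ it is directed, $\mathrm{Sp}(X)=\mathrm{Sp}(Y)$, and $X$ and $Y$ are unshielded colliders between the same pairs.*

**Proof.** The set $\mathbf W=\mathbf B(X)\cup\mathbf B(Y)$ avoids $\mathbf K$, because true blanket membership is symmetric. It contains the districts of $X$ and $Y$ in $L$, and their parents.

The graph $L[\mathbf W]$ fits, since a path connecting in it given $\mathbf S\cap\mathbf W$ also connects in $L$ given $\mathbf S$. By (F2), the listed MAGs are exactly those equivalent to $L[\mathbf W]$. So every certified arrowhead occurs in $L$. If $X\leftrightarrow Y$ in $L$, Lemmas 1 and 2, applied in both directions, certify both arrowheads. This proves the first claim and shows that a free edge is directed in $L$.

Let the edge be free. The list contains $N_1$ with $X\to Y$ and $N_2$ with $Y\to X$. Any $A$ with $A*\!\!\to X$ in both graphs is adjacent to $Y$, since otherwise they would disagree on the unshielded triple $(A,X,Y)$.

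Let $(A,X,C)$ be an unshielded collider of $L$, and hence of $N_1$ and $N_2$. Then $Y$ is adjacent to $A$ and $C$. In $N_1$, both of these edges have arrowheads at $Y$, because $N_1$ is ancestral. So $(A,Y,C)$ is an unshielded collider of $N_1$, and hence of $L$.

Now let $A\leftrightarrow X$ in $L$. Lemma 2 gives one separation opened by $X$ with $A$ in its support, and a second opened by $A$ with $X$ in its support. Thus $A\leftrightarrow X$ in $N_1$ and $N_2$, and $A$ is adjacent to $Y$. Being a child of $X$ in $N_1$, the variable $Y$ opens the first separation, so $L$ does not contain $Y\to A$. If $L$ contained $A\to Y$, then $Y$ would open the second, contradicting $Y\to X$ in $N_2$. Hence $A\leftrightarrow Y$.

Both arguments are symmetric in $X$ and $Y$. ∎

**The cost of step 2.** A chordless cycle of length at least four in an ancestral graph has a collider. Otherwise each vertex would receive at most one of the cycle's arrowheads, and the cycle would be directed.

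Group the variables by the set of pairs between which they are unshielded colliders in $L$. No group contains a whole unshielded collider $(A,X,C)$, because $\{A,C\}$ is a pair for $X$ but not for $A$. Each group therefore induces a chordal graph of degree at most $b$, which has treewidth at most $b$.

By Lemma 3, free edges with clean ends stay within groups. So deleting $\mathbf Z$ would achieve the goal of step 2, and that step deletes $O(|\mathbf Z|\log b)$ variables.

**The cost of step 3.** Direct the clean free edges as in $L$, and the others arbitrarily. By Lemma 3 and (F2), every defect then meets $\mathbf Z$. A variable lies in at most $2b^2$ connected triples. So step 3 deletes at most $2b^2|\mathbf Z|$ variables.

Let $O$ be the graph after step 3, and let $\mathbf W_0$ be its clean variables.

**Lemma 4.** *$O[\mathbf W_0]$ is a MAG equivalent to $L[\mathbf W_0]$.*

**Proof.** By Lemma 3, the two graphs differ only in the directions of free edges. Remove their common bidirected edges to obtain directed graphs $D_O$ and $D_L$.

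These have the same unshielded colliders. To see this, take a triple $(X,U,Y)$ that is unshielded in them. If $X,Y$ are nonadjacent in $G$, then $\mathbf S(X,Y)$ determines its status in both graphs. Otherwise $X\leftrightarrow Y$. In that case $U$ has a different set of spouses from each of $X$ and $Y$, so neither edge of the triple is free.

Next, $D_O$ is acyclic. A shortest directed cycle would be chordless, and it is not a triangle because no defects remain. It would have no collider in $D_O$, and hence none in the DAG $D_L$, which is impossible.

By (F4), covered reversals of free edges lead from $D_L$ to $D_O$. The ends of a free edge have the same spouses. So, with the bidirected edges restored, (F3b) applies to every reversal. ∎

**The cost of steps 4–6.** Districts of $L$ have at most $b+1$ members. Every set deleted in step 4 therefore meets $\mathbf Z$, and that step deletes at most $(b+2)|\mathbf Z|$ variables.

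We check that weight one on $\mathbf Z$ and zero elsewhere is feasible in step 5. Lemma 4 gives (1). For (2) there are three cases.

- If $\pi$ is clean, then by Lemma 4 some interior vertex has no clean directed path to either end.
- If an interior vertex is in $\mathbf Z$, its term is at least one.
- If an end is in $\mathbf Z$, the interior vertex next to the other end contributes at least one, by (1).

So the optimal total weight is at most $|\mathbf Z|$. Lemma 5, applied to the weights $bz$, deletes $O(b^2|\mathbf Z|^2)$ variables.

**The output.** By (1), $N$ is ancestral. A bidirected path has fewer than $b$ interior vertices. If its ends are nonadjacent, then by (2) one interior vertex has distance at least $1/b$ to both ends, and after step 6 it is an ancestor of neither. By (F6) and (F1), $N$ is a MAG.

Let $\mathbf F$ be the set of all deleted variables. By Lemma 4, $N-(\mathbf F\cup\mathbf Z)$ is equivalent to $M-(\mathbf F\cup\mathbf Z)$. The costs above give $|\mathbf F\cup\mathbf Z|=O(b^4k^2)$. ∎

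### Timing Analysis

Step 1 examines at most $3^{b^2}$ graphs per edge, and step 2 is covered by (F5).

In step 3, the edges of a potential defect pairwise share an end. The interactions between free edges therefore lie in their line graph, whose treewidth is below $b(b+1)$. Dynamic programming on a tree decomposition [Bod96] finds the optimum in time $2^{\mathrm{poly}(b)}n$.

Step 5 has $n2^{O(b\log b)}$ constraints. Each stands for one linear inequality per choice of directed paths. Shortest-path computations find a violated inequality, so the ellipsoid method applies. Steps 4 and 6 take polynomial time.

### Discussion

If $M$ is known to be a DAG, steps 4–6 can be improved. Every bidirected edge of $O$ then meets $\mathbf Z$, so deleting a maximal matching of them costs at most $2|\mathbf Z|$ variables. By Lemma 4, $\mathbf Z$ meets every directed cycle. The algorithm of [ENSS98] finds a feedback vertex set of size $O(\tau\log\tau\log\log\tau)$ when one of size $\tau$ exists. For fixed $b$, this gives the first row of the table in Section 1.

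Our distance does not count reversed edges. One wrong collider can change the implied direction of an arbitrarily long chain, and no repair of the report can prevent that. The distance does control the other error measure of [MT99], KL-divergence.

**Proposition.** *Let $P$ be the distribution of the observed variables of a finite-valued Bayesian network whose MAG $M$ has blankets of size at most $b$. Let each observed variable take at most $q$ values. For every MAG $N$ on $\mathbf V$, some distribution $Q$ satisfying the independencies of $N$ has*

$$\mathrm{KL}(P\,\|\,Q)\le(b+1)\operatorname{dist}(M,N)\log q.$$

The proof is in Appendix A. The model returned in Theorem 1 thus contains a distribution within $O(b^5k^2\log q)$ of the true one.

## 5 Limits of Repair

With unlimited time, repair is easy. Search for a fitting MAG on all but $k$ variables. One exists, and by (F2) any such MAG is within distance $2k$ of the truth. The obstacles below are therefore computational.

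A *repair procedure* receives $k$ and a $k$-accurate report for an unknown MAG $M$, makes no further tests, and returns a MAG $N$ on $\mathbf V$.

**Theorem 2.** *Fix $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no deterministic polynomial-time repair procedure guarantees*

$$\operatorname{dist}(M,N)\le k\cdot2^{(\log n)^{1-\varepsilon}},$$

*even when all true and reported blankets have size at most five.*

**Theorem 3.** *Let $f,g$ be computable functions. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic repair procedure running in time $f(k)n^{O(1)}$ guarantees $\operatorname{dist}(M,N)\le g(k)$ for all MAGs $M$ of degree at most three.*

Both are proved in Appendix B. A bidirected edge demands that all directed paths between its ends be cut, which gives Theorem 2. A long bidirected path demands that at least one of many such cuts be made, which gives Theorem 3. A bound on the blankets limits the number of alternatives, and step 6 exploits exactly this.

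## 6 Discussion and Related Work

FCI [SGS93, Zha08] learns the equivalence class of a MAG from correct tests. Pellet and Elisseeff [PE08] and Akbari et al. [AMGK21] use Markov blankets for this task. Section 3 combines their view of blankets with the procedure of [MT99].

The closest work on wrong answers is by Harviainen, Parviainen and Sharma [HPS26]. They study exact identification without hidden variables, show that one error can prevent it, and give an algorithm that is exponential in $n$. We ask for approximate recovery instead. We know of no earlier polynomial-time guarantee of this kind with hidden variables.

Several ingredients are due to others.

- Zhang and Spirtes [ZS05] show that each equivalence class has a member whose bidirected edges occur in all members. Lemmas 2 and 3 give a local version of this fact and of related properties in [Zha08].
- The first part of Lemma 1 is a standard rule for inferring non-ancestry [CH11].
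- Lemma 5 is Gupta's rounding argument [Gup03], written for vertices.
- The multicut instance in Appendix B adapts the method of Chuzhoy and Khanna [CK09], in a product form like that of [BHT23]. We prove what we need because our instance must be acyclic.

## 7 Conclusion

With bounded Markov blankets and no selection bias, local tests can be assembled into a legal causal model whose error depends on the number of wrong tests and not on the size of the network. This holds even when causes are hidden. For efficient repair from a report, under standard complexity assumptions, a bound on the degree cannot replace the bound on the blankets.

We have not closed the gap between Theorems 1 and 2. The lower bounds also leave open how much can be gained from further, long-range tests.

## Appendix A: Rounding and KL-divergence

**Lemma 5.** *Let a directed graph have nonnegative vertex weights $z$ of total $T$. In polynomial time one can delete at most $36T^2+15T$ vertices so that no ordered pair with $d(X,Y)\ge1$ has a directed path from $X$ to $Y$.*

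**Proof.** Delete the at most $12T$ vertices of weight above $1/12$. Repeat the following while some such pair $X,Y$ has a path.

Let $\mathbf H$ be the vertices that are reachable from $X$ and can reach $Y$. Let $\delta(U)$ be the current distance from $X$ to $U$. The intervals $[\delta(U)-z_U,\delta(U))$, for $U\in\mathbf H$, have total length $z(\mathbf H)$. So some $\rho\in[1/3,2/3]$ lies in at most $3z(\mathbf H)$ of them. Delete the corresponding vertices, and charge $3z_U$ to each $U\in\mathbf H$.

Call a survivor in $\mathbf H$ *early* if $\delta(U)\le\rho$, and *late* otherwise. No edge leads from an early vertex to a late one, and paths between members of $\mathbf H$ stay in $\mathbf H$. So no early vertex now reaches a late one. In particular, $X$ no longer reaches $Y$.

If $U$ is early, a former path from $U$ to $Y$ has a final segment of weight between $1/6$ and $1/4$, and all vertices of this segment are late. So the weight reachable from $U$ has fallen by at least $1/6$. If $U$ is late, an initial segment of a former path from $X$ to $U$ shows that the weight that can reach $U$ has fallen by at least $1/6$.

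Each vertex is therefore charged at most $12T+1$ times. The total number of deletions is at most $12T+3T(12T+1)$. ∎

**Proof of the Proposition.** Write each variable as a function of its parents and an independent noise, and substitute away the hidden variables. Form a graph $A$ on $\mathbf V$, with $X\to Y$ if $X$ is an argument of $Y$ and $X\leftrightarrow Y$ if they share a noise. A pair may carry both edges.

The distribution of such a model satisfies the separations of its graph. These are the separations of its MAG, which joins the ends of each inducing path, directing the edge from ancestor to descendant when there is such a relation and making it bidirected otherwise [RS02]. The MAG of $A$ is $M$.

Let $\mathbf Z$ attain $\operatorname{dist}(M,N)$. Define $Q$ by making the variables of $\mathbf Z$ independent and uniform, and replacing each use of one of them as an argument by a fresh uniform value. This takes at most $(b+1)|\mathbf Z|$ uniform values. If they all match the original values, the outcome is unchanged. Hence $Q\ge q^{-(b+1)|\mathbf Z|}P$ pointwise, which gives the bound on KL-divergence.

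On $\mathbf V-\mathbf Z$, the distribution $Q$ satisfies the separations of $A-\mathbf Z$. We show that these include the separations of $M-\mathbf Z$.

Add the directed edges of $M$ to $A$, obtaining $A'$ with the same ancestor relation. An added edge $X\to C$ comes from an inducing path of $A$. By acyclicity this path has an arrowhead at $C$, and its interior lies in $\mathrm{An}(C)$. Substituting such paths for added edges and removing loops turns any inducing path of $A'$ into one of $A$.

So each edge of the MAG of $A'-\mathbf Z$ is an edge of $M-\mathbf Z$. It has the same orientation, because $A'$ contains the directed edges of $M$ and has the same ancestor relation. Every separation of $M-\mathbf Z$ therefore holds in $A'-\mathbf Z$, and hence in $A-\mathbf Z$.

Thus $Q$ satisfies the separations of $N-\mathbf Z$ with $\mathbf Z$ added as isolated nodes. These include all separations of $N$. ∎

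## Appendix B: Repair Is Hard

### Common construction

To *expand* a DAG, replace each vertex by a binary tree directed toward its root, followed by one edge, its *switch*, and a binary tree directed away from its root. Each original edge joins a private leaf of its tail's out-tree to a private leaf of its head's in-tree. A source keeps its name at the tail of its switch, and a sink at the head.

Each reduction expands a DAG and adds edges to obtain a triangle-free mixed graph $O$ of degree at most three. The report gives the adjacencies and blankets of $O$. The true MAG is a graph $O_J$ obtained by removing a set $J$ of switches. Removing these switches changes only the blankets of their ends. So the report is $2|J|$-accurate whenever its separating sets are valid in $O_J$.

Given a MAG $N$, call a pair *discordant* if $N$ and $O$ disagree on its adjacency. Call a triple discordant if it is unshielded in both and a collider in only one. Let $\mathbf F$ be the union of a maximal disjoint family of discordant sets. It has two properties.

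**(a)** If $\operatorname{dist}(O_J,N)\le\Delta$, then $|\mathbf F|\le3(\Delta+2|J|)$. Indeed, $\Delta$ variables together with the ends of $J$ meet every discordant set.

**(b)** Take a directed path of $O$ starting at $X$, and a neighbor $U$ of $X$ off the path, all outside $\mathbf F$. If $U*\!\!\to X$ in $N$, then the path is directed the same way in $N$. Indeed, each successive triple is an unshielded non-collider.

### Proof of Theorem 2

**Label Cover.** An instance is a regular bipartite graph with $\nu$ vertices and edges numbered $1,\dots,m$. Edge $i$ carries a map $\pi_i$ from the $\sigma$ left labels to the right labels. A labeling satisfies the edge if its two labels correspond under $\pi_i$.

Under our assumption, no polynomial-time algorithm distinguishes satisfiable instances of size $n_0$ from those in which no labeling satisfies more than a fraction $s=2^{-(\log n_0)^{1-\varepsilon/2}}$ of the edges [ALM+98, Raz98]. The usual biregular instances become regular on duplicating vertices.

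An *item* is a vertex together with a label. For edge $i=(u,v)$, build a DAG $H_i$ from blocks placed in series, one for each label $\beta$ in the image of $\pi_i$. The block has two parallel branches. One is the item $(v,\beta)$, and the other is a path through the items $(u,\alpha)$ with $\pi_i(\alpha)=\beta$. A set of items *cuts* $H_i$ if it meets every entry-to-exit path. This happens exactly when it contains a pair of items satisfying edge $i$.

**A multicut instance.** Put $\ell=2\sigma$ and $r=\ell m^2+1$. The *positions* are the $\mu=\ell r^2$ elements of $\{1,\dots,\ell\}\times\mathbb Z_r^2$. For each $i$, they are partitioned into the *lines of color $i$*,

$$\{(t,\;a+t(i,i^2)):1\le t\le\ell\},\qquad a\in\mathbb Z_r^2.$$

The DAG $D$ has a vertex $(h,p)$ for each item $h$ and position $p$. It has an edge $(h,p)\to(h',p')$ of color $i$ if $h\to h'$ in $H_i$ and $p$ comes anywhere before $p'$ on a line of color $i$. Each line of color $i$ gives a *demand*: every directed path from an entry of $H_i$ on that line to an exit of $H_i$ on that line must be hit.

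Any such path uses only color $i$. Suppose its edges have colors $c_j$ and advance $t$ by $t_j>0$. Then

$$\sum_j t_jc_j=i\sum_j t_j,\qquad\sum_j t_jc_j^2=i^2\sum_j t_j.$$

These equations hold modulo $r$, and hence over the integers. They give $\sum_jt_j(c_j-i)^2=0$. So a satisfying labeling, copied to every position, meets all demands with $\nu\mu$ vertices.

Conversely, let $\mathbf C$ meet all demands, with $|\mathbf C|=\gamma\nu\mu$. Let $\mathbf C_p$ be its items at position $p$. We claim that fewer than $\sigma$ positions on any line of color $i$ fail to cut $H_i$.

Otherwise, allot $|\pi_i^{-1}(\beta)|$ successive failing positions to each block $\beta$. If $(v,\beta)$ is outside $\mathbf C_p$ at one of them, cross the block there. If not, the other branch avoids $\mathbf C_p$ at all of them, and we cross it one item per position. This builds a path that violates the demand.

So for a random position $p$ and a random edge $i$, the set $\mathbf C_p$ cuts $H_i$ with probability at least $1/2$. By regularity, the expected number of its items at the two ends of the edge is $2\gamma$. With probability at least $1/4$, it cuts $H_i$ and has at most $8\gamma$ such items. Choosing each vertex's label at random from $\mathbf C_p$ then satisfies an expected fraction at least $1/(64\gamma^2)$ of the edges. On a negative instance, therefore, $\gamma\ge1/(8\sqrt s)$.

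**The report.** For each demand, add $|D|+1$ pairs consisting of a source $X$, with edges to its entries, and a sink $Y$, with edges from its exits. Here $|D|$ is the number of vertices of $D$. Expand the resulting DAG. For each pair, add $X\leftrightarrow Y$ and a new parent $X'\to X$, and write $Y'$ for the parent of $Y$. This is $O$. Its blankets have size at most five. The largest is that of $Y'$, which contains at most two parents together with $Y$, $X$ and $X'$.

Fix a topological order with the added sinks last, and report the following separating sets.

- For each pair $(X',Y)$ above, use $\emptyset$.
- For any other nonadjacent pair whose later member is an added sink $Y$, use the blanket of $Y$.
- For all remaining nonadjacent pairs, use the parents of the later member.

Sets of the second kind are valid in $O$ because they are blankets. Sets of the third kind are valid by the usual argument for DAGs, since a path through a bidirected edge meets an unconditioned, childless collider.

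On a satisfiable instance, let $J$ be the switches of the $\nu\mu$ vertices found above. In $O_J$, no $X$ is an ancestor of its $Y$. So $O_J$ is ancestral, and $\emptyset$ separates $X'$ from $Y$. Thus $O_J$ is a MAG, and the report is $k$-accurate for $k=2\nu\mu$.

**Decoding.** For any MAG $N$, the demands can be met with at most $|\mathbf F|$ vertices. This is trivial if $|\mathbf F|>|D|$. Otherwise take the vertices of $D$ whose expansions meet $\mathbf F$.

Each demand has an added pair whose private vertices avoid $\mathbf F$. The colliders $(X',X,Y)$ and $(X,Y,Y')$ force $X\leftrightarrow Y$ in $N$. If the demand were not met, (b) would make $X$ an ancestor of $Y$ in $N$, which is impossible.

Now run the supposed procedure, rejecting if it exceeds its time bound or does not return a MAG. With $\alpha=2^{(\log n)^{1-\varepsilon}}$, property (a) gives $|\mathbf F|\le6(\alpha+1)\nu\mu$ on satisfiable instances. On negative instances, $|\mathbf F|\ge\nu\mu/(8\sqrt s)$. Since $n$ is polynomial in $n_0$, these ranges are disjoint for large $n_0$. ∎

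### Proof of Theorem 3

Unless FPT = W[1], no algorithm can take a set system that has a hitting set of size $h$ and find one of size $g'(h)$ in time $f'(h)n^{O(1)}$, for any computable $f',g'$. This follows from the same statement for dominating sets [KLM19].

For each set $j$ and each element $e$ of it, create edges $C_{j,e}\to e\to Y_j$. Also create $C_{j,0}\to X_j$. Expand this DAG. If set $j$ has elements $e_1,\dots,e_t$, add the path

$$X_j\leftrightarrow C_{j,e_1}\leftrightarrow\cdots\leftrightarrow C_{j,e_t}\leftrightarrow C_{j,0}\leftrightarrow Y_j.$$

The resulting graph $O$ is ancestral. The variables $C$ have no parents, so by (F6) the displayed paths are its only inducing paths between nonadjacent variables. For every nonadjacent pair other than the pairs $(X_j,Y_j)$, report the separating set that (F1) gives in $O$.

For $(X_j,Y_j)$, report all variables except $X_j$, $Y_j$, the expansions of the $C_{j,e}$, and the in-trees of the elements.

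Let $J$ be the switches of a hitting set. We check this last separating set in $O_J$. A connecting path from $X_j$ cannot pass through its parent, which is conditioned on. It cannot enter an element's in-tree, since every exit is a conditioned non-collider. It must therefore pass each $C_{j,e}$ as a collider on the displayed path. But if the switch of $e$ is removed, $C_{j,e}$ has no conditioned descendant, and the path is blocked. So $O_J$ is a MAG and the report is $2h$-accurate.

From a MAG $N$, select every element whose expansion meets $\mathbf F$. Also select one element of each set whose private vertices meet $\mathbf F$. At most $|\mathbf F|$ elements are selected.

Suppose set $j$ is not hit. Its displayed path is then a collider path in $N$, and by (b) every interior vertex is an ancestor of $X_j$ or $Y_j$. These ends are nonadjacent in $N$, contradicting (F1).

The selection is therefore a hitting set. By (a), the supposed procedure makes its size at most $3(g(2h)+2h)$, a contradiction. ∎
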